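# Learning Positive Diagnostic Bayesian Networks by Posterior Odds at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiang, Beddoes and Poole [1990] showed that a Bayesian network of diameter 1 can be learned in the limit from a perfect expert who reports the joint posterior of the hypotheses in each case. We determine how many cases are needed. For every known DAG with no arc from evidence to hypotheses, and for strictly positive tables, the minimax total variation error after $n$ cases is of order $\min(1,\sqrt{d/n})$. Here $d$ is the number of free parameters left when all hypothesis nodes are deleted. A new algorithm (ALPO) attains this rate, and keeps it under independent zero-mean sub-Gaussian noise of constant size in the reported log-odds. On a family of networks of diameter 1, the original algorithm needs exponentially more cases. ALPO is not claimed to be computationally efficient. For diameter 1, a perfect expert and a known lower bound on the table entries, a polynomial-time variant loses only a factor $\sqrt{\log n}$.

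## 1 Introduction

A diagnostic Bayesian network stores priors for the hypotheses and forward conditional probabilities (FCPs) for the evidence. The number of FCPs grows exponentially with the number of parents of a node. Spiegelhalter *et al.* [1989] update them by counting cases with confirmed diagnoses, a procedure known as $\{0,1\}$ distribution learning. For such complete data the sample complexity is now understood. Up to logarithmic factors, its worst case is proportional to the number of free parameters [Canonne *et al.* 17] [Bhattacharyya *et al.* 20].

Xiang *et al.* [1990] replaced the confirmed diagnosis by an expert's posterior probability (PP) distribution. Their algorithm, ALPP, adds the PPs to the counts. Their main theorem says that on a DAG of diameter 1 it converges to the network of a perfect expert. No rate is given, the gain over $\{0,1\}$ learning is shown by simulation, and the size of the error caused by an imperfect expert is left open.

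PPs have since been studied as *soft labels*. They reduce the variance of training a classifier [Menon *et al.* 21] [Morad *et al.* 26]. The closest minimax result known to us is that of Zhao and Zhu [2023], who find a rate free of the number of classes. It concerns the posterior alone, and is proportional to the number of possible inputs, which here is exponential in the number of symptoms. Golowich *et al.* [2025] learn whole distributions from logits, but their learner chooses its queries. We know of no result giving the rate at which a network can be learned from the PPs of randomly arriving cases.

This paper gives that rate for networks with positive tables and no arc from evidence to hypotheses. With a perfect expert, learning the whole network takes as many cases, up to a constant factor, as learning what remains after the hypothesis nodes are deleted (Theorem 1). For diameter 1 and $M$ binary symptoms, $O(M/\epsilon^2)$ cases give error $\epsilon$, however many diseases there are and however they are linked to the symptoms. For imperfect experts we give an explicit error bound (Theorem 2) and lower bounds for each of its terms (Theorem 3). ALPP and $\{0,1\}$ learning can need exponentially more cases (Theorem 4).

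Several ingredients are borrowed. Regression on logits appears in [Ba and Caruana 14], and solving for a logistic model from its outputs in [Tramèr *et al.* 16]. The link between logistic models and exponential tilting is classical [Prentice and Pyke 79]. We use the minimum distance method of Yatracos [1985], which Devroye *et al.* [2020] applied to graphical models, and a leave-one-out leverage argument as in [Forster and Warmuth 02]. The $\sqrt d$ amplification of bias, and its proof by nearly orthogonal vectors, have counterparts for misspecified linear models [Du *et al.* 20] [Lattimore *et al.* 20].

Section 2 describes the expert and the idea behind the method. Section 3 presents ALPO, and section 4 proves its rate and optimality. Section 5 compares it with the earlier procedures. Section 6 treats computation.

## 2 Learning from Posterior Odds

As in [Xiang *et al.* 90], there are three distributions: $P_r$ for the real world, $P_e$ for the expert and $P_s$ for the system. The DAG $D$ is known. Its nodes are hypothesis variables $H_1,\dots,H_N$ and evidence variables $V_1,\dots,V_M$, where $N,M\ge1$ and each variable has finitely many values, at least two. Joint values are written $h$ and $v$.

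We call $D$ *diagnostic* if no arc leads from evidence to a hypothesis. Any diameter is allowed. The DAGs of diameter 1 treated by ALPP, with hypotheses as parents and evidence as children, are diagnostic. A network is *positive* if all its table entries are positive.

The evidence $v^1,\dots,v^n$ is drawn independently from $P_r$. For case $c$ the expert reports a distribution $q_c$ on the joint values $h$, which is the input that ALPP takes. Fix any reference value $h_0$, and put

$$y_c(h)=\log\frac{q_c(h)}{q_c(h_0)},\qquad \ell_e(h,v)=\log\frac{P_e(h,v)}{P_e(h_0,v)}.$$

Write $\mathrm{TV}$ for total variation distance. An expert is of *type* $(\delta,\eta,\sigma)$ if $P_e$ is a positive network on $D$ and

$$y_c(h)=\ell_e(h,v^c)+b_c(h)+\xi_c(h),$$

subject to three conditions.

- **Belief.** $\mathrm{TV}(P_e,P_r)\le\delta$. Otherwise $P_r$ is arbitrary.
- **Bias.** $|b_c(h)|\le\eta$. Otherwise the $b_c$ are arbitrary.
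- **Noise.** Given all the evidence, the vectors $\xi_c$ are independent, and $\mathbb E\,e^{s\xi_c(h)}\le e^{s^2\sigma^2/2}$ for all real $s$ and all $h$. In particular they have mean zero. The coordinates of one vector may be dependent.

A *perfect* expert has type $(0,0,0)$.

The method rests on the identity

$$P_e(h,v)=P_e(h_0,v)\,e^{\ell_e(h,v)}.$$

For each $h$, the function $\ell_e(h,\cdot)$ is linear in a short list of features of the evidence, and every case supplies one equation for every $h$. Thus the same few cases serve all hypotheses, even those too rare to have occurred. The odds leave undetermined a single function, $\log P_e(h_0,\cdot)$. It is linear in the same features and can be estimated from the frequencies of the evidence.

## 3 The Algorithm for Learning by Posterior Odds (ALPO)

We use the following notation.

- $m_j$ is the number of values of $V_j$.
- $s_j$ is the number of joint values of the *evidence* parents of $V_j$, and is 1 if there are none.
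- $d=\sum_j(m_j-1)s_j$ and $r=\sum_jm_js_j$, so $r\le2d$.
- $\phi(v)\in\{0,1\}^r$ lists, for each $j$, the indicators of the joint values of $V_j$ and its evidence parents.
- $L$ is the space of functions $v\mapsto\langle w,\phi(v)\rangle$, $w\in\mathbb R^r$. It contains the constants.
- $k=\lceil n/2\rceil$ is the number of odd-numbered cases. We assume $n\ge2$.
- $C$ and $c_0$ denote positive absolute constants.

For a positive network $P$ on a diagnostic DAG, the factorization gives

$$\log P(h,\cdot)\in L\quad\text{for every }h. \tag{1}$$

**Step 1: fit the odds.** Over the odd-numbered cases, accumulate

$$\Gamma=\sum_c\phi(v^c)\phi(v^c)^{\top},\qquad z_h=\sum_cy_c(h)\phi(v^c).$$

Let $\Gamma^+$ be the pseudo-inverse. If $\phi(v)$ is in the range of $\Gamma$, put

$$u(v)=\phi(v)^\top\Gamma^+\phi(v),\qquad \hat\ell(h,v)=\phi(v)^\top\Gamma^+z_h.$$

Otherwise put $u(v)=\infty$. When $u(v)$ is finite, the weights $a_c(v)=\phi(v^c)^\top\Gamma^+\phi(v)$ form the shortest solution of $\sum_ca_c\phi(v^c)=\phi(v)$. They satisfy

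$$\sum_ca_c(v)^2=u(v),\qquad \sum_c|a_c(v)|\le\sqrt{k\,u(v)},\qquad \hat\ell(h,v)=\sum_ca_c(v)y_c(h). \tag{2}$$

For $0<t\le1$ let $G_t=\{v:u(v)\le t\}$. The set $G_1$ contains the evidence of every odd-numbered case.

**Step 2: fit the frequencies.** For $g\in L$ and nonempty $G_t$, define a *candidate* distribution

$$Q_{g,t}(h,v)\ \propto\ e^{\hat\ell(h,v)+g(v)}\,\mathbf 1\{v\in G_t\}.$$

Let $\mathcal A$ consist of the evidence events $\{v\in G_t:g(v)>0\}$, and write $\|Q-Q'\|_{\mathcal A}=\max_{A\in\mathcal A}|Q(A)-Q'(A)|$. Let $\hat R$ be the empirical distribution of the evidence in the even-numbered cases. Choose a candidate $\tilde Q$ for which $\|\tilde Q-\hat R\|_{\mathcal A}$ is within $1/n$ of its infimum.

**Step 3: return a network.** Output a positive network $P_s$ on $D$ for which $\mathrm{TV}(P_s,\tilde Q)$ is within $1/n$ of its infimum.

The choices can be made from fixed countable dense sets of parameters, so they are measurable. The algorithm does not use $\delta$, $\eta$, $\sigma$, or any lower bound on the table entries.

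## 4 Convergence of the algorithm

**Theorem 1** *Let $D$ be any diagnostic DAG. For every positive network $P_r$ on $D$ and a perfect expert, ALPO converges to $P_r$ almost surely, and*

$$\mathbb E\,\mathrm{TV}(P_s,P_r)\le C\min\big(1,\sqrt{d/n}\big).$$

*Conversely, every learning algorithm has expected error at least $c_0\min(1,\sqrt{d/n})$ on some positive network on the same $D$, with a perfect expert.*

The upper bound is a special case of the next theorem, which we prove first.

**Theorem 2** *On any diagnostic DAG, with an expert of type $(\delta,\eta,\sigma)$, ALPO satisfies*

$$\mathbb E\,\mathrm{TV}(P_s,P_r)\le C\Big((1+\sigma)\sqrt{d/n}+\delta+\eta\sqrt d\Big).$$

Proof:

(1) *A new case usually has small $u$.* Let $v^0$ be a fresh draw from $P_r$, and write $u=u(v^0)$. Consider the $k+1$ vectors $\phi(v^0)$ and $\phi(v^c)$, $c$ odd. The *leverage* of one of them is the least squared length of a coefficient vector expressing it in terms of all $k+1$. The leverages are the diagonal entries of an orthogonal projection of rank at most $r$, so their sum is at most $r$.

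The leverage of $\phi(v^0)$ is
$$\min_a\,[a^2+(1-a)^2u]=\frac{u}{1+u},$$
read as 1 when $u=\infty$. Since $\min(1,u)\le2u/(1+u)$, exchangeability gives

$$\mathbb E\min(1,u(v^0))\le\frac{2r}{k+1}\le\frac{8d}{n}. \tag{3}$$

(2) *Some candidate is close to $P_e$.* Put $\lambda=\max(1,\sigma,\eta\sqrt k)$ and $t=\lambda^{-2}$. Fix $h$ and $v\in G_t$, and let $\zeta=\lambda\sqrt{u(v)}\le1$. By (1) and (2),

$$\Delta(h,v):=\hat\ell(h,v)-\ell_e(h,v)=\sum_ca_c(v)b_c(h)+\sum_ca_c(v)\xi_c(h).$$

The first sum has absolute value at most $\zeta$. Call the second $X$, and condition on the evidence. Then $\mathbb E e^{2X}\le e^{2\zeta^2}$, and $\mathbb Ee^X\ge1$ by Jensen's inequality. Hence

$$\mathbb E(e^X-1)^2\le e^{2\zeta^2}-1\le(e^2-1)\zeta^2,$$

and so

$$\mathbb E\,|e^{\Delta(h,v)}-1|\le e\,\mathbb E|e^X-1|+(e-1)\zeta\le9\zeta. \tag{4}$$

Define a measure $\mu$ that vanishes for $v\notin G_t$, and for $v\in G_t$ equals

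$$\mu(h,v)=P_e(h_0,v)e^{\hat\ell(h,v)}=P_e(h,v)e^{\Delta(h,v)}.$$

Let $\varepsilon=\|\mu-P_e\|_1$. If $\mu\ne0$, its normalization $Q^*$ is a candidate by (1). Normalizing at most doubles the $\ell_1$ distance to $P_e$, so $\mathrm{TV}(Q^*,P_e)\le\varepsilon$. If $\mu=0$, then $\varepsilon=1$ and any candidate $Q^*$ satisfies this inequality.

Now average (4) with the weights $P_e(h,v)$. No union bound over $h$ is needed:

$$\mathbb E[\varepsilon\mid\text{evidence}]\le9\sum_vP_e(v)\min\big(1,\lambda\sqrt{u(v)}\big)\le9\delta+9\lambda\sum_vP_r(v)\sqrt{\min(1,u(v))}.$$

By (3), Jensen's inequality and $\lambda\le1+\sigma+\eta\sqrt k$,

$$\mathbb E\,\varepsilon\le9\delta+26(1+\sigma)\sqrt{d/n}+18\,\eta\sqrt d. \tag{5}$$

(3) *The evidence alone separates candidates.* Take candidates $Q=Q_{g,t}$ and $Q'=Q_{g',t'}$, now with arbitrary $t\le t'$. Outside $G_t$ we have $Q=0$. On $G_t$ the term $\hat\ell$ cancels, so $\log(Q/Q')$ is a function of $v$ alone and agrees with a member of $L$. Thus $\{Q>Q'\}$ is an event of $\mathcal A$, and

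$$\mathrm{TV}(Q,Q')=\|Q-Q'\|_{\mathcal A}. \tag{6}$$

The sets $\{g>0\}$, $g\in L$, have VC dimension at most $r$, and the sets $G_t$ are nested. By Sauer's lemma, $\mathcal A$ cuts at most $(8r+1)(8e)^r<2^{8r}$ subsets from any $8r$ points. Its VC dimension is therefore less than $8r$.

For a class of VC dimension at most $\nu$, the expected maximal deviation of the frequencies in $m$ independent draws from their probabilities is at most $C\sqrt{\nu/m}$ [Vershynin 18, Theorem 8.3.23]. The class $\mathcal A$ depends only on the evidence of the odd-numbered cases. Hence $Z=\|\hat R-P_r\|_{\mathcal A}$ satisfies

$$\mathbb EZ\le C\sqrt{d/n}. \tag{7}$$

(4) *Conclusion.* We have $\|Q^*-\hat R\|_{\mathcal A}\le\varepsilon+\delta+Z$. Step 2 and (6) give

$$\mathrm{TV}(\tilde Q,Q^*)\le2(\varepsilon+\delta+Z)+1/n.$$

Since $P_e$ competes in Step 3,

$$\mathrm{TV}(P_s,P_e)\le2\,\mathrm{TV}(\tilde Q,P_e)+1/n\le6\varepsilon+4\delta+4Z+3/n. \tag{8}$$

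Add $\delta$ to pass from $P_e$ to $P_r$, and apply (5) and (7). □

The lower bounds use families $P_\omega$ indexed by sign vectors $\omega\in\{\pm1\}^B$. Let $x(\omega,\omega')$ be the fraction of coordinates in which two vectors differ. Given an estimate $\hat P$, let $P_{\hat\omega}$ be a nearest member of the family. Then

$$\mathrm{TV}(\hat P,P_\omega)\ge\tfrac12\mathrm{TV}(P_{\hat\omega},P_\omega). \tag{9}$$

The first lemma is a standard variant of Assouad's method.

**Lemma 1** *Let $\omega$ be uniform. Suppose that for every $\omega$ the law of the data has Kullback–Leibler divergence at most $B/8$ from one fixed law. Then every guess satisfies $\mathbb E\,x(\hat\omega,\omega)\ge1/4$.*

Proof: The mutual information between $\omega$ and the data is at most $B/8$. The signs are independent, so their individual informations $I_i$ sum to at most $B/8$. By Pinsker's inequality, $\Pr(\hat\omega_i=\omega_i)\le\frac12+\sqrt{I_i/2}$. Average over $i$ and use concavity. □

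The second lemma is a version, for every fixed DAG, of the lower bound in [Canonne *et al.* 17].

**Lemma 2** *Let a DAG have $S$ free parameters. Every estimator based on $n$ fully observed cases has expected total variation error at least $c_0\min(1,\sqrt{S/n})$ on some positive network on that DAG.*

Proof:

(1) *The family.* Order the nodes topologically. In this proof, node $j$ has $m_j$ values and $s_j$ parent configurations. Form $\lfloor m_j/2\rfloor$ disjoint pairs of its values, and assign a sign to each pair and parent configuration. Node $j$ then has $B_j=\lfloor m_j/2\rfloor s_j$ signs, and $B=\sum_jB_j\ge S/2$.

Let $X_j^\omega$ equal the relevant sign on the first value of a pair, its negative on the second, and 0 on an unpaired value. Put

$$\epsilon=\tfrac1{288}\min\big(1,\sqrt{B/n}\big),\qquad\epsilon_j^2=\epsilon^2B_j/B.$$

Give node $j$ the conditional probabilities $(1+\epsilon_jX_j^\omega)/m_j$. This defines a positive network $P_\omega$.

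Norms and expectations in parts (1) and (2) refer to the uniform distribution $U$, under which the $X_j^\omega$ are martingale differences. The products $p_j=\prod_{i\le j}(1+\epsilon_iX_i^\omega)$ have mean 1 and second moment at most $e^{\epsilon^2}$. Therefore $\mathrm{KL}(P_\omega\|U)\le\epsilon^2$, and Lemma 1 applies because $n\epsilon^2\le B/8$.

(2) *Separation.* We can write

$$P_\omega/U=1+\sum_j\epsilon_jX_j^\omega+R_\omega,\qquad R_\omega=\sum_j(p_{j-1}-1)\epsilon_jX_j^\omega.$$

By orthogonality, $\|R_\omega\|_2^2\le\epsilon^2(e^{\epsilon^2}-1)\le2\epsilon^4$.

Let $Y=\sum_j\epsilon_j(X_j^\omega-X_j^{\omega'})$ and $x=x(\omega,\omega')$. A differing sign at node $j$ contributes $8\epsilon_j^2/(m_js_j)\ge2\epsilon^2/B$ to $\|Y\|_2^2$. Hence $\|Y\|_2^2\ge2\epsilon^2x$.

Azuma's inequality gives $U(|Y|>s)\le2e^{-s^2/(8\epsilon^2)}$, so $\|Y\|_4\le4\epsilon$. By Hölder's inequality,

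$$\|Y\|_1\ge\|Y\|_2^3/\|Y\|_4^2\ge\epsilon x^{3/2}/6.$$

It follows that

$$\mathrm{TV}(P_\omega,P_{\omega'})\ge\epsilon x^{3/2}/12-3\epsilon^2/2.$$

(3) *Conclusion.* Lemma 1 and Jensen's inequality give $\mathbb E\,x(\hat\omega,\omega)^{3/2}\ge1/8$. By (9), the average error is at least $\frac12(\epsilon/96-3\epsilon^2/2)\ge\epsilon/384$. □

Proof of Theorem 1:

(1) *Upper bound.* The rate follows from Theorem 2. Almost surely every $v$ eventually occurs in an odd-numbered case. From then on $G_1$ contains all $v$ and $\Delta=0$, so $\varepsilon=0$. Also $Z\to0$ almost surely by the strong law. Convergence follows from (8).

(2) *Lower bound.* Make the hypotheses uniform and independent of the evidence. The reports are then constant. The evidence may follow any positive network on the sub-DAG of evidence nodes, which has $d$ free parameters. Apply Lemma 2. □

We next show that each kind of imperfection costs what Theorem 2 charges for it.

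**Theorem 3** *For every learning algorithm, the worst-case expected error is bounded below as follows.*

*(a) On every diagnostic DAG, over experts of type $(\delta,0,0)$, it is at least $\min(\delta,1/4)$.*

*(b) For every $d$, on some DAG of diameter 1, over experts of type $(0,0,\sigma)$, it is at least $c_0\min(1,\sigma\sqrt{d/n})$.*

*(c) Let $d$ be a power of 2, and let the positive integer $\kappa$ satisfy $2\kappa\le\sqrt d$ and $4n\le d^\kappa$. On some DAG of diameter 1, over experts of type $(0,\eta,0)$, it is at least $c_0\min(1,\eta\sqrt d/\kappa)$.*

Proof:

(1) *Belief.* Make all variables independent. Let the first value of $H_1$ have probability $1/2$ under $P_e$, and $1/2\pm\min(\delta,1/4)$ under two versions of $P_r$. The other values share the remainder equally, and the other variables are uniform. Both versions give the same data, and they are $2\min(\delta,1/4)$ apart.

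(2) *Noise.* Take one hypothesis $h=\pm1$, with $h_0=-1$, and one child with $B=d+1$ values. Let

$$P_\omega(h,v)=\frac{1+\epsilon h\omega_v}{2B},\qquad\epsilon=\min\Big(\frac12,\frac\sigma6\sqrt{B/n}\Big),$$

and let $\xi_c(1)$ be $N(0,\sigma^2)$. The evidence is uniform, and the true log-odds have absolute value at most $3\epsilon$. The divergence of the data from the law with pure-noise reports is at most $9n\epsilon^2/(2\sigma^2)\le B/8$. Since $\mathrm{TV}(P_\omega,P_{\omega'})=\epsilon\,x(\omega,\omega')$, Lemma 1 and (9) give error at least $\epsilon/8$.

(3) *Bias.* Take $d$ children with values $\pm1$, indexed by the field $\mathbb F_d$. Take one hypothesis whose $K=d^\kappa$ values are the polynomials $h(X)=\sum_{i=1}^\kappa\alpha_iX^{2i-1}$ over $\mathbb F_d$. Define the words $w_h=\big((-1)^{\mathrm{Tr}\,h(a)}\big)_{a\in\mathbb F_d}$.

Weil's bound states that $|\sum_a(-1)^{\mathrm{Tr}f(a)}|\le(\deg f-1)\sqrt d$ when $f$ has odd degree [Lidl and Niederreiter 97, Theorem 5.38]. Hence

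$$|\langle w_h,w_{h'}\rangle|\le(2\kappa-2)\sqrt d<d\qquad(h\ne h').$$

In particular the words are distinct. Pair up the values $h$, and give the two members of each pair opposite signs $\omega_h$. This leaves $B=K/2$ free signs. With $\tau=\eta\sqrt d/(4\kappa)$, put

$$P_\omega(h,v)\ \propto\ \exp\big((\beta+\tau\omega_h/d)\langle w_h,v\rangle\big).$$

This is a positive network whose normalizing constant does not depend on $\omega$. Each pair has probability $2/K$. As $\beta\to\infty$, the network concentrates on $v=w_h$, and the prior tends to $(1+\omega_h\tanh\tau)/K$. So

$$\mathrm{TV}(P_\omega,P_{\omega'})\ge x(\omega,\omega')\tanh\tau-o(1).$$

On evidence $w_l$, let the expert report

$$q(h)\ \propto\ \exp\big(\beta\langle w_h,w_l\rangle+\tau\omega_l\mathbf 1\{h=l\}\big),$$

and on other evidence the true posterior. Each exponent is wrong by at most $2\kappa\tau/\sqrt d=\eta/2$. The expert is thus of type $(0,\eta,0)$.

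The report at $w_l$ involves only $\omega_l$. If the signs of one pair are reversed, the data can therefore be coupled to agree unless that pair occurs or some case has $v\ne w_h$. This has probability at most $2n/K+o(1)\le\frac12+o(1)$. Each free sign is consequently guessed wrongly with probability at least $\frac14-o(1)$. Apply (9) and let $\beta\to\infty$. The worst-case error is at least $\frac18\tanh\tau$. □

Under the conditions of (c), with $\kappa$ fixed, the bound of Theorem 2 (capped at 1) is therefore optimal up to a constant in all of $d,n,\delta,\eta,\sigma$, in the worst case over DAGs.

## 5 Comparison with earlier procedures

Let $D_N$ be the DAG of diameter 1 with $N$ binary hypotheses and $2N$ binary children. For $i\le N$, the only parent of $V_i$ is $H_i$. Each remaining child has all the hypotheses as parents. Here $d=2N$.

Call an algorithm *continuous* if, for each fixed sequence of evidence, its output is a continuous function of the reports on the closed probability simplex. ALPP is continuous for any positive initial sample sizes, since its tables are ratios of affine functions of the reports with positive denominators.

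**Theorem 4** *On $D_N$, the worst-case expected error is at least $c_0\min(1,\sqrt{N2^N/n})$ for each of the following:*

*(a) any algorithm given confirmed diagnoses in place of reports, over positive networks;*

*(b) any algorithm given exact posteriors, if zero table entries are allowed;*

*(c) any continuous algorithm, including ALPP, over positive networks with a perfect expert.*

Proof:

(1) *Confirmed diagnoses.* The DAG has more than $N2^N$ free parameters, so Lemma 2 applies.

(2) *Zero entries.* Delete $V_1,\dots,V_N$, and take a positive network $P'$ on the remaining DAG, which still has more than $N2^N$ free parameters. Extend it to $P^\gamma$ by letting $V_i$ copy $H_i$ with error probability $\gamma$. Under $P^0$ each report is the point mass at $(v_1,\dots,v_N)$. The data are then equivalent to fully observed cases from $P'$, and Lemma 2 applies.

(3) *Continuous algorithms.* For $0<\gamma<1$ the network $P^\gamma$ is positive. As $\gamma\to0$, its posterior at each $v$ tends to the point mass just described. There are finitely many sequences of evidence. The expected error of a continuous algorithm at $P^\gamma$ therefore tends to its expected error at $P^0$, and part (2) applies. □

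For small error $\epsilon$, ALPP thus needs $\Omega(N2^N/\epsilon^2)$ cases on $D_N$, where ALPO needs $O(N/\epsilon^2)$. ALPO escapes the bound because it reads small PPs on a logarithmic scale. Part (b) shows that positivity cannot be dropped from Theorem 1.

The two algorithms also differ under noise. Let a binary hypothesis have prior $3/4$ and be independent of its child. Let the noise in the log-odds be $\pm\log3$ with equal probability. The reports are then $9/10$ and $1/2$, so ALPP's prior converges to $7/10$. By Theorem 2, ALPO's converges in probability to $3/4$.

## 6 Computation

Steps 2 and 3 of ALPO are not convex problems. For diameter 1 there is a convex substitute. Let $K$ be the number of joint values of $h$, which is the length of one report. Suppose that all true table entries are at least $e^{-\Lambda}$, for a known $\Lambda$.

For arrays $\theta_i,\theta_j$ with entries in $[-\Lambda,0]$, put

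$$P_\theta(h,v)=\exp\Big(\sum_i\theta_i(h_i)+\sum_j\theta_j(v_j,h_{\mathrm{pa}(j)})-A(\theta)\Big),$$

where $A(\theta)$ normalizes. The log-odds $\ell_\theta(h,v)=\log\big(P_\theta(h,v)/P_\theta(h_0,v)\big)$ are linear in $\theta$. Let $I$ be the set of even $c$ with $v^c\in G_1$, and let $m=|I|$. If $m=0$, output any network. Otherwise define

$$\rho(\theta)=\max_{c\text{ odd},\,h}|\ell_\theta(h,v^c)-y_c(h)|,\qquad \Phi(\theta)=\frac1m\sum_{c\in I}\log P_\theta(h_0,v^c)-\sqrt k\,\rho(\theta).$$

Find a $\theta$ that maximizes $\Phi$ to within $1/((N+2)^2n)$. Output the network $P_s$ with the FCPs of $P_\theta$ and with the marginals of $P_\theta$ as priors.

**Theorem 5** *Let $D$ have diameter 1, let all table entries be at least $e^{-\Lambda}$, and let the expert have type $(0,\eta,0)$. The procedure above runs in time polynomial in $K,d,n,\Lambda$ and the bit length of the reported log-odds. It satisfies*

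$$\mathbb E\,\mathrm{TV}(P_s,P_r)^2\le C\Big(\frac{d\log n}{n}+\eta\sqrt n\Big).$$

*In particular, for $\eta\le n^{-3/2}$ its error is $O(\sqrt{d\log n/n})$, whatever $K$ and $\Lambda$ are.*

Proof:

(1) *Running time.* There are at most $K(N+r)$ variables, and $N\le\log_2K$. For each $h$ the sum over $v$ factorizes, so $A$ and its gradient can be evaluated in polynomial time. The function $\Phi$ is concave, with a polynomially bounded Lipschitz constant, on a box. The ellipsoid method applies [Grötschel *et al.* 88].

(2) *Optimality.* Let $\hat\theta$ be an exact maximizer. Write $\Phi=\Psi-A$, where $\Psi$ is concave. Optimality along the segment from $\hat\theta$ to any feasible $\theta$ gives $\Psi(\theta)-\Psi(\hat\theta)\le\langle\nabla A(\hat\theta),\theta-\hat\theta\rangle$. Hence

$$\mathrm{KL}(P_{\hat\theta}\|P_\theta)=A(\theta)-A(\hat\theta)-\langle\nabla A(\hat\theta),\theta-\hat\theta\rangle\le\Phi(\hat\theta)-\Phi(\theta). \tag{10}$$

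(3) *No parameter scores much above the truth.* Let $\theta^*$ consist of the logarithms of the true tables, so that $\rho(\theta^*)\le\eta$. For any feasible $\theta$, put $g=\log\big(P_\theta(h_0,\cdot)/P_r(h_0,\cdot)\big)\in L$. By (1) and (2), $|\ell_\theta-\ell_{\theta^*}|\le\sqrt k(\rho(\theta)+\eta)$ on $G_1$. Write $R=P_r(\cdot\mid G_1)$. Since $P_\theta(G_1)\le1$,

$$\log\mathbb E_Re^g\le\sqrt k(\rho(\theta)+\eta)-\log P_r(G_1).$$

We now count types. Condition on the odd-numbered evidence and on $I$. The $v^c$, $c\in I$, are then independent with law $R$. Their sum $T=\sum_{c\in I}\phi(v^c)$ takes at most $(m+1)^r$ values; let $\nu$ be its law. Since $\sum_{c\in I}g(v^c)$ is a function of $T$, we have, for all $g\in L$ at once,

$$\nu(T)\exp\sum_{c\in I}g(v^c)\le(\mathbb E_Re^g)^m.$$

The terms in $\rho(\theta)$ cancel, and we obtain

$$\Phi(\theta)-\Phi(\theta^*)\le W:=2\eta\sqrt k-\log P_r(G_1)-\tfrac1m\log\nu(T). \tag{11}$$

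The conditional mean of $-\log\nu(T)$ is an entropy, so it is at most $r\log(m+1)$.

By (3), $\mathbb E[1-P_r(G_1)]\le8d/n$. By Markov's inequality, the event $E=\{P_r(G_1)\ge\frac12,\ m\ge\frac12\lfloor n/2\rfloor\}$ fails with probability at most $32d/n$. On $E$ we have $-\log P_r(G_1)\le2(1-P_r(G_1))$. Thus

$$\mathbb E[W\mathbf 1_E]\le C\big(d\log n/n+\eta\sqrt n\big). \tag{12}$$

(4) *The output.* By (10) and (11), $\mathrm{KL}(P_{\hat\theta}\|P_r)\le W$. For the computed $\theta$, (10) and Pinsker's inequality give

$$\zeta:=\mathrm{TV}(P_\theta,P_{\hat\theta})\le\frac1{(N+2)\sqrt n}.$$

Let $\pi_\theta$ be the law of $h$ under $P_\theta$, and $\bar\pi_\theta$ the product of its marginals. Among product distributions, $\bar\pi_{\hat\theta}$ minimizes $\mathrm{KL}(\pi_{\hat\theta}\|\cdot)$. The true prior is a product, so $\mathrm{KL}(\pi_{\hat\theta}\|\bar\pi_{\hat\theta})\le W$. Also $\mathrm{TV}(\bar\pi_\theta,\bar\pi_{\hat\theta})\le N\zeta$. Therefore

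$$\mathrm{TV}(P_s,P_r)\le\mathrm{TV}(\bar\pi_\theta,\pi_\theta)+\mathrm{TV}(P_\theta,P_r)\le2\sqrt{W/2}+(N+2)\zeta.$$

Square this, use (12) on $E$, and bound the error by 1 elsewhere. □

## 7 Remarks

For positive diagnostic networks, the convergence theorem of Xiang *et al.* [1990] has been sharpened to a minimax rate on every DAG. The results and their limits are as follows.

- With a perfect expert, the number of cases needed depends only on the evidence nodes and the arcs among them.
- Zero-mean sub-Gaussian noise of constant size in the log-odds changes only the constant. An error in the expert's network enters linearly, with no dependence on the size of the network.
- Arbitrary bias can be amplified by $\sqrt d$. Theorem 2 says nothing once $\eta$ reaches order $1/\sqrt d$, and no advantage over ALPP is claimed there.
- The gain is in the number of cases. As with ALPP, each report covers all joint hypotheses, and here the small PPs must also be meaningful on a logarithmic scale.
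- We have not shown that a polynomial-time algorithm can match Theorem 2 for noisy experts, or that the logarithm in Theorem 5 can be removed.
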